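\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rm}{\mathbb R^m}
\newcommand{\G}{\mathcal G}
\newcommand{\ball}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}

\title{SHARP LIMITS OF JOINT SCREENING FOR LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint screening discards a group of LASSO atoms by testing one region that contains them. We determine how much can be gained by refining the regions, for random dictionaries of $n$ atoms of $\Rm$ gathered in $L$ clusters of radius $r$. For noiseless $k$-sparse observations, the known sphere and dome tests stop working at $k=r^{-2}$. We give a test with the same $O(Lm)$ complexity which works up to $k=r^{-4}$. Beyond this point, regions fixed in advance need $\Omega(mn)$ bits to screen a constant fraction of the atoms, whatever their shape. We also find the exact number of bits per dictionary entry needed to screen almost all the atoms, with or without noise, both for fixed regions and for regions selected after the observation is known.
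\end{abstract}

\noindent\textbf{Keywords:} LASSO, joint screening, phase transitions, lower bounds.

\section{Introduction}

A common way to decompose an observation $y\in\Rm$ on a few columns of a dictionary $A=[a_1\dots a_n]$, with unit-norm atoms, is to solve the LASSO problem\footnote{$\|\cdot\|$ is the Euclidean norm and $\ball$ is its unit ball. We write $\log$ for the base-2 logarithm and $\log_+=\max(\log,0)$.}
\begin{equation}\label{eq:lasso}
x^\star\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 .
\end{equation}
Safe screening \cite{EVR,FGS,XWR} certifies zeros of $x^\star$ at the price of one inner product per atom. Herzet and Dr\'emeau \cite{HD}, see also \cite{HDD}, replaced these $n$ products by $L\ll n$ ``joint'' tests, each of which handles all the atoms in a sphere or a dome. On their benchmark, a random dictionary made of $L$ clusters, some screening power is lost. They proposed to look for more refined regions. In this paper we establish how far any such refinement can go on a high-dimensional version of that benchmark.

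The closest lower bounds we know concern similarity search without false negatives. Ingber \textit{et al.} \cite{ICW} found the number of bits that must be kept about a Gaussian vector to reject an independent query. Related space bounds appear in \cite{GPSS,PS} and, for sets of points on a sphere, in \cite{Cap}. The failure of pivot methods in high dimension is studied in \cite{Pes}. These works consider queries which are independent of the data, or are chosen by an adversary. In screening, the query is built from a few atoms of the dictionary itself, so whatever is stored about the atoms is also information about the query. We show that this changes the answer. Without noise, it squares the sparsity that cheap tests can handle and, for an unclustered dictionary, it halves the rate of \cite{ICW}. We also show that no further gain is possible.

\section{Some Probabilistic Considerations}\label{sec:model}

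We first specify the model. All parameters may depend on $m$, and limits are taken as $m\to\infty$. Let $\eta=5\sqrt{\ln n/m}$, and let $t_1,\dots,t_L$ be unit ``seeds'' with $|\ip{t_l}{t_{l'}}|\le\eta$ for $l\ne l'$.\footnote{Normalized Gaussian seeds, as in \cite{HD}, qualify with probability tending to one.} The indices $1,\dots,n$ are split into $L$ clusters $C_l$ of equal size, and $l(i)$ is the cluster of $i$. For $r\in(0,1]$ and $\delta=\sqrt{1-r^2}$, we set
\[
\tilde a_i=\delta\,t_{l(i)}+r\,g_i,\qquad a_i=\tilde a_i/\|\tilde a_i\|,
\]
where the $g_i$ are independent $\mathcal N(0,I/m)$ vectors. The case $r=1$ is the usual Gaussian dictionary.

Independently, we draw $k\geq1$ distinct ``active'' clusters and one atom in each, all uniformly. These atoms form a set $S$. The vector $s\in\{0,\pm1\}^n$ has independent uniform signs on $S$ and vanishes elsewhere. The observation is
\[
y=Ax_0+\lambda\nu w .
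\]
Here $x_0$ has sign vector $s$ and nonzero magnitudes at least $2\lambda$, and $w\sim\mathcal N(0,I/m)$ is independent of the rest. Thus $\nu\ge0$ is the size of the noise in units of $\lambda$. We assume throughout that
\begin{equation}\label{eq:H}
n\ge m,\qquad k=o(L),\qquad \kappa\triangleq\eta\sqrt k\,(k+\nu)=o(r^2).
\end{equation}
For fixed $(k,r,\nu)$, the last two conditions just say that $L\to\infty$ and $\log n=o(m)$.

The dual solution of \eqref{eq:lasso} is $\theta^\star=(y-Ax^\star)/\lambda$. Optimality is equivalent to
\begin{equation}\label{eq:kkt}
\|A^T\theta^\star\|_\infty\le1,\qquad \ip{a_i}{\theta^\star}=\operatorname{sign}x^\star(i)\ \text{ whenever }x^\star(i)\ne0 .
\end{equation}
Let $\mathcal E$ be the event that the Gram matrix of all the vectors $t_l$, $g_i$ and $w$ is entrywise within $\eta$ of the identity.

\begin{lemma}\label{lem:dual}
We have $\Pr(\mathcal E)=1-O(n^{-9/8})$. On $\mathcal E$ and for large $m$, the solution $x^\star$ is unique, has support $S$, and has nonzero magnitudes at least $\lambda/2$. Moreover,
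\[
\|\theta^\star-\theta_0\|=O(\kappa),\qquad\text{where }\ \theta_0\triangleq\sum_{j\in S}s_j\tilde a_j+\nu w .
\]
\end{lemma}
The proof is given in Appendix~\ref{app:dual}.

\section{Sphere and Dome Methodologies}

A region $\mathcal R$ is safe if it contains $\theta^\star$. A region of atoms $\G$ passes the joint test of \cite{HD} if
\begin{equation}\label{eq:joint}
\ip a\theta<1\quad\text{for all }a\in\G,\ \theta\in\mathcal R .
\end{equation}
We say that variable $i$ is \emph{screened} if $a_i$ and $-a_i$ each lie in a region that passes. Then $x^\star(i)=0$ by \eqref{eq:kkt}. We denote by $p$ the expected fraction of screened variables for the ideal choice $\mathcal R=\{\theta^\star\}$. An upper bound on $p$ therefore holds for every safe region.

The spheres and domes of \cite{HD} are invariant under all the orthogonal maps that fix their test vector $t$. We call any region with this property a region with axis $t$. Such regions have the following limitation.

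\begin{proposition}\label{prop:dome}
Fix $k$, $r$, $\nu$ and an integer $q\in[0,k]$ such that
\[
r^2(k+\nu^2-q\delta^2)>1 .
\]
Let $L'=o(\min(n,L^{q+2}))$ unit vectors be chosen as any function of the dictionary. Even if all the regions with these axes are tested, $p\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:dome}. With $q=0$ and $L=o(n)$, it shows that no choice of $O(L)$ test vectors works once $r^2(k+\nu^2)>1$.

\section{Sliced Sphere Procedures}\label{sec:tests}

In this section we go past this threshold at no extra order of cost. We first derive a test for a new type of region, and then apply it to the clusters.

\subsection{Screening the atoms of a sliced sphere}

The sphere test allows for an atom that deviates from its seed exactly in the direction of $\theta^\star$. But much of $\theta^\star$ lies along other seeds, and deviations in those directions can be ruled out off line. For a matrix $V$ of reference vectors, we thus define the ``sliced sphere''
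\[
\G(b,\epsilon,V,\mu)=\{a\in\ball:\ \|a-b\|\le\epsilon,\ \|V^T(a-b)\|_\infty\le\mu\}.
\]
Let $\mathcal R$ be a safe sphere with center $c$ and radius $1-\tau$. For any vector $z$,
\[
\ip ac=\ip bc+\ip{V^T(a-b)}{z}+\ip{a-b}{c-Vz}.
\]
Hence both $\G$ and $-\G$ pass \eqref{eq:joint} as soon as
\begin{equation}\label{eq:test}
|\ip bc|+\mu\|z\|_1+\epsilon\|c-Vz\|<\tau .
\end{equation}
This test is safe for every dictionary and every $z$. The choice $z=0$ gives the sphere test of \cite{HD} and the Euclidean stable test of \cite{DG}. Subtracting a reference vector before bounding a group of correlations is an idea used in \cite{LV}. There, the reference is an earlier dual iterate and requires a pass over the group for each observation. Our references depend on the dictionary only.

\subsection{Three low-complexity procedures}

For cluster $l$ we take $b_l=\delta t_l$ and $\epsilon_l=\max_{i\in C_l}\|a_i-b_l\|$. We then apply \eqref{eq:test} in one of three ways, to each of which we attach a number $\Delta$.
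\begin{itemize}
\item \textit{Sphere test} ($\Delta=k+\nu^2$). Take $z=0$.
\item \textit{Seed test} ($\Delta=kr^2+\nu^2$). Take $V=T\triangleq[t_1\dots t_L]$ and $\mu_l=\max_{i\in C_l}\|T^T(a_i-b_l)\|_\infty$. Obtain $z$ by keeping the $k$ entries of $T^Tc$ of largest magnitude.
\item \textit{Support test} ($\Delta=\nu^2$). Let $J$ index the $k$ entries of largest magnitude of the current primal iterate $x$. For the clusters disjoint from $J$, take $V=A_J$, $z=A_J^Tc$ and $\mu_l=\max_{i\in C_l,\,j\notin C_l}|\ip{a_i-b_l}{a_j}|$.
\end{itemize}
The numbers $\epsilon_l$ and $\mu_l$ are computed once per dictionary. The vector $c-Vz$ is shared by all the clusters, so each procedure costs $O(Lm)$ operations. The seed test uses the same $L$ inner products as the sphere test.

\begin{theorem}\label{th:tests}
For each of these procedures, if $\limsup r^2\Delta<1$, there is a constant $\rho_0>0$ with the following property. On $\mathcal E$ and for large $m$, every safe sphere of radius at most $\rho_0$ leads to the screening of all the $L-k$ inactive clusters. For the support test, we assume $\|x-x^\star\|_\infty<\lambda/4$.
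\end{theorem}
The proof is in Appendix~\ref{app:tests}.

\section{Limits of Arbitrary Regions}\label{sec:limits}

We now let the regions have any shape. A single region, the convex hull of a group, screens that group as well as any region can, but it takes as much space as the atoms themselves. We therefore measure a procedure by the number of bits that describe the regions it tests.

\subsection{Fixed and adaptive procedures}

A procedure with $B$ bits has a decoder, which maps each word $M\in\{0,1\}^B$ to a list of at most $N$ subsets of $\Rm$, where $\log N=o(m)$. All the listed regions are tested. The decoder knows the seeds and the parameters of the model, but not $g=(g_1,\dots,g_n)$, $s$ or $w$. There are two ways of choosing $M$.\footnote{All maps are assumed measurable. Giving the encoder $g$ rather than $A$ is immaterial, since the norms $\|\tilde a_i\|$ can be redrawn from their conditional law given $A$.}
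\begin{itemize}
\item \textit{Fixed procedure}: $M$ is any function of $g$.
\item \textit{Adaptive procedure}: $M$ is any function of $(g,y)$, provided that the listed regions belong to a library of at most $N$ regions determined by $g$.
\end{itemize}
The \emph{rate} is $R=B/(mn)$, in bits per dictionary entry. We charge nothing for evaluating \eqref{eq:joint}, for knowing which atoms lie in which region, or for storing and searching the library.

In finite precision, the procedures of \cite{HD}, the stable tests of \cite{DG} for a given approximate dictionary, and the seed test are fixed. The support test is adaptive, and so is any search in a precomputed hierarchy of polynomial size. Consider also any rule that sees only $\mathcal R$ and $B$ bits about $A$, and that never discards an atom which the atom-by-atom test on $\mathcal R$ would keep. It is dominated by a fixed procedure: list, for each $i$, the set of values of $a_i$ compatible with $M$, together with its opposite.

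\subsection{Optimal thresholds and rates}

Our main result is the following lower bound.

\begin{theorem}\label{th:lower}
Let $\sigma^2=kr^2+\nu^2$. Every fixed procedure satisfies
\begin{equation}\label{eq:lowfix}
p\log(r\sigma)\le R+\frac12\log\frac{kr^2+\nu^2}{kr^24^{-R}+\nu^2}+o(1)\le 2R+o(1).
\end{equation}
If $\nu>0$, every adaptive procedure satisfies
\begin{equation}\label{eq:lowad}
p\log(r\nu)\le R+o(1).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its idea is that a screened atom lies in a symmetric convex body whose polar contains $\theta^\star$. By the Blaschke--Santal\'o inequality, the two bodies cannot both be large. The word $M$ must thus carry information about the atom or about $\theta^\star$. On average it carries at most $B/n$ bits about an atom. By the Brascamp--Lieb inequality, the same bound $B/n$ holds for a random signed sum of $k$ atoms, with no factor $k$.

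Together with Proposition~\ref{prop:dome} and Theorem~\ref{th:tests}, this yields three sharp transitions.
\begin{center}
\begin{tabular}{lll}
\hline
Class of procedures & Threshold & Attained by\\
\hline
$O(L)$ fixed axes & $r^2(k+\nu^2)=1$ & sphere test \cite{HD}\\
Fixed, $o(mn)$ bits & $r^2(kr^2+\nu^2)=1$ & seed test\\
Adaptive, $o(mn)$ bits & $r^2\nu^2=1$ & support test\\
\hline
\end{tabular}
\end{center}
Below a threshold, by any constant margin, the indicated $O(Lm)$ test achieves $p\to1$. Above it, $p\to0$ for the whole class. The first row is for fixed $(k,r,\nu)$ and $L=o(n)$.

Above the last two thresholds, Theorem~\ref{th:lower} also gives the right constant. Define
\[
R_{\rm fix}=\frac12\log_+\frac{r^2\big(\nu^2+\sqrt{\nu^4+4k}\big)}{2},\qquad R_{\rm ad}=\log_+(r\nu).
\]

\begin{theorem}\label{th:rate}
Let $R_\star=R_{\rm fix}$ for fixed procedures and $R_\star=R_{\rm ad}$ for adaptive ones. If $p\to1$, then $R\ge(1-o(1))R_\star-o(1)$. Conversely, for every $\xi>0$, some procedure of rate $R_\star+\xi+o(1)$ achieves $p\to1$.
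\end{theorem}

The proof is in Appendix~\ref{app:rate}. The procedures built there use only sliced spheres, so no other shape gives a better rate. They rely on exponentially large codebooks and, unlike those of Section~\ref{sec:tests}, are not meant to be fast. The value $R_{\rm ad}$ is the rate of \cite{ICW} for a query made of the noise alone.

\section{Numerical Illustration}

We evaluate the asymptotic formulas in three settings; no simulation is involved.

The benchmark of \cite{HD} suggests $\delta=0.9$, $k=10$ and $\nu=0$.\footnote{In \cite{HD}, $m=100$ and $0.9$ is a lower bound on the correlation between an atom and its seed. In our model, these correlations concentrate at $\delta$.} For this $\delta$, spheres and domes work for $k\le5$ and the seed test works for $k\le27$. No fixed procedure with $o(mn)$ bits works for $k\ge28$. At $k=10$, Proposition~\ref{prop:dome} applies with $q=5$. Domes then need $\Omega(\min(n,L^7))$ fixed test vectors, whereas the seed test needs $L$.

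For a Gaussian dictionary without noise, $R_{\rm fix}=\frac14\log k$. An independent query with the same norm as $\theta^\star$ requires $\frac12\log k$ bits per entry \cite{ICW}. For $k=16$, this is one bit instead of two.

Finally, let $k$ and $r$ be fixed, $n$ polynomial in $m$, and $\nu=m^{1/3}$. By \eqref{eq:lowad}, screening a constant fraction of the atoms takes $\Omega(mn\log m)$ bits, even adaptively. Up to a constant, this is the size of the whole dictionary stored with logarithmic precision.

\section{Conclusions}

On random clustered dictionaries, better regions raise the noiseless sparsity limit of joint screening from $r^{-2}$ to $r^{-4}$, and no fixed regions with a short description do more. Selecting the regions on line removes the dependence on sparsity and leaves the noise limit $r\nu=1$. Above these limits, we determined the optimal description length to first order.

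The lower bounds concern regions prepared from the dictionary alone. They do not cover tests that reuse a full product $A^T\theta$ computed for the same observation, nor libraries of size exponential in $m$. The regime where $k$ is proportional to $m$ lies outside \eqref{eq:H} and remains open.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

In all the appendices, $m$ is large and a vector written $O(\cdot)$ is bounded in Euclidean norm. By \eqref{eq:H}, we have $k\eta=o(1)$, $k+\nu^2\le m$ and $\eta\sqrt{k+\nu^2}\le\kappa$. We use two standard tail bounds.
\begin{itemize}
\item $\Pr(|\|g_i\|^2-1|>\eta)\le2e^{-m\eta^2/8}$.
\item If $t$ is a unit vector, and $v$ is $\mathcal N(0,I/m)$ or uniform on the unit sphere, then $\Pr(|\ip tv|>\xi)\le2e^{-m\xi^2/2}$.
\end{itemize}
By polarization, each of the at most $(2n+1)^2$ conditions defining $\mathcal E$ fails with probability at most $4e^{-m\eta^2/8}=4n^{-25/8}$. This bounds $\Pr(\mathcal E)$.

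On $\mathcal E$, we have $\|\tilde a_i\|=1+O(\eta)$, so $a_i=\tilde a_i+O(\eta)$ and $\ip{a_i}w=O(\eta)$. For $i\ne j$, the product $\ip{a_i}{a_j}$ is $\delta^2+O(\eta)$ within a cluster and $O(\eta)$ across clusters. We will often use that $O(k)$ vectors with pairwise cosines $O(\eta)$ satisfy
\begin{equation}\label{eq:pyth}
\Big\|\sum_jv_j\Big\|^2=(1+O(k\eta))\sum_j\|v_j\|^2 .
\end{equation}

We now construct the solution in the usual way \cite{Fuchs}. Let
\[
\zeta=(A_S^TA_S)^{-1}(s_S-\nu A_S^Tw),\qquad\theta=A_S\zeta+\nu w .
\]
The rows of $A_S^TA_S-I$ have $\ell_1$ norm $O(k\eta)$, so $\|\zeta-s_S\|_\infty=O(\eta(k+\nu))$. Let $x$ equal $x_0-\lambda\zeta$ on $S$ and $0$ elsewhere. It has sign vector $s$ and nonzero magnitudes at least $\lambda/2$. Moreover, $y-Ax=\lambda\theta$ and $A_S^T\theta=s_S$. An index $i\notin S$ shares its cluster with at most one element of $S$, so
\[
|\ip{a_i}\theta|\le1-r^2+O(\kappa)<1 .
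\]
Thus \eqref{eq:kkt} holds and $\theta^\star=\theta$. The solution is unique because this inequality is strict and $A_S$ has full column rank. Finally, \eqref{eq:pyth} gives
\[
\|\theta-\theta_0\|\le\|A_S(\zeta-s_S)\|+O(k\eta)=O(\kappa).\tag*{$\square$}
\]

\section{Analysis of the Low-Complexity Tests}

\subsection{Proof of Proposition~\ref{prop:dome}}\label{app:dome}

Here constants may depend on $k$, $r$ and $\nu$. Fix a small $\xi>0$, and say that a test vector $t$ \emph{sees} $v$ if $|\ip tv|>\xi$. Condition on a value of $g$ that satisfies the conditions of $\mathcal E$ not involving $w$. Each $t$ sees at most $D=\lceil2/\xi^2\rceil$ of the vectors $t_l,g_j$. Otherwise, $D+1$ of them would have a Gram matrix of norm greater than $2$, whereas this norm is at most $1+(D+1)\eta$.

Draw $i$ uniformly and independently. We exclude four events, each of probability $o(1)$:
\begin{itemize}
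\item the cluster of $i$ is active (probability $k/L$);
\item some $t$ sees $w$ (at most $2L'e^{-m\xi^2/2}$);
\item some $t$ sees a vector $g_j$ with $j\in S\cup\{i\}$ (at most $L'D(k+1)/n$);
\item the cluster of $i$ is inactive and some $t$ sees $q+2$ of the seeds of $S\cup\{i\}$ (at most $L'(D(k+1)/L)^{q+2}$).
\end{itemize}
We also assume $\mathcal E$. Let $t$ be any of the test vectors and $\Pi$ the orthogonal projector onto $t^\perp$. A region with axis $t$ that contains $a_i$ also contains a point whose inner product with $\theta^\star$ is
\[
f=\ip t{a_i}\ip t{\theta^\star}+\|\Pi a_i\|\,\|\Pi\theta^\star\| .
\]
It suffices to show that $f>1$. Replacing $(a_i,\theta^\star)$ by $(\tilde a_i,\theta_0)$ changes $f$ by $o(1)$.

Write $\tilde a_i=a'+a''$ and $\theta_0=c'+c''$, where $a'$ and $c'$ collect the terms along the seeds seen by $t$. Then $\ip t{a''}$ and $\ip t{c''}$ are $O(\xi)$, while $\ip{a'}{a''}$, $\ip{c'}{c''}$ and $\ip{a'}{c'}$ are $o(1)$. It follows that
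\[
\|\Pi\tilde a_i\|^2=\|\Pi a'\|^2+\|a''\|^2+O(\xi),
\]
and likewise for $\theta_0$. By the Cauchy--Schwarz inequality,
\begin{align*}
f&\ge\ip t{a'}\ip t{c'}+\ip{\Pi a'}{\Pi c'}+\|a''\|\,\|c''\|-O(\sqrt\xi)\\
&\ge\|a''\|\,\|c''\|-O(\sqrt\xi),
\end{align*}
since the first two terms add up to $\ip{a'}{c'}$.

If $t$ sees $t_{l(i)}$, it sees at most $q$ active seeds. Then $\|a''\|^2\|c''\|^2\ge r^2(k+\nu^2-q\delta^2)-o(1)$. Otherwise, $\|a''\|=1+o(1)$ and $t$ sees at most $q+1$ active seeds. Up to $o(1)$, the same product is then at least
\[
k+\nu^2-(q+1)\delta^2>r^{-2}+r^2-1\ge1 .
\]
In both cases $f>1$ if $\xi$ is small enough. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:tests}}\label{app:tests}

Take $\rho_0\le1$ and put $d=\kappa+\rho_0$, so that $\|c-\theta_0\|=O(d)$ by Lemma~\ref{lem:dual}. For $i\in C_l$ we have $a_i-b_l=rg_i+O(\eta)$. Hence $\epsilon_l\le r+O(\eta)$, and $\mu_l=O(\eta)$ under both definitions. If $l$ is inactive, then $|\ip{b_l}c|=O(d)$. We claim that, in all three cases,
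\begin{equation}\label{eq:claim}
\|z\|_1=O(k),\qquad\|c-Vz\|\le(1+o(1))\sqrt\Delta+O(d).
\end{equation}
The left-hand side of \eqref{eq:test} is then at most $(1+o(1))r\sqrt\Delta+O(d)$. This is less than $1-\rho_0$ for a small enough constant $\rho_0$, which proves the theorem.

For the sphere test, \eqref{eq:claim} follows from \eqref{eq:pyth} applied to $\theta_0$.

For the seed test, write $\theta_0=Tz_0+e$, where $z_0$ has entries $\delta s_j$ on the active clusters and $e=r\sum_js_jg_j+\nu w$. By \eqref{eq:pyth}, $\|e\|^2=(1+o(1))\Delta$. Let $\Lambda$ be the union of the $k$ active and the $k$ selected clusters, and let $u$ be $T^Tc$ with its entries outside $\Lambda$ set to zero. The entries of $T^T\theta_0-z_0$ are $O(\eta(k+\nu))$, and $T_\Lambda$ has operator norm at most $2$. Hence $\|u-z_0\|=O(d)$. Since $z$ is a best $k$-term approximation of $u$,
\[
\|z-z_0\|\le2\|u-z_0\|=O(d).
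\]
This gives $\|z\|_1\le\sqrt k\,\|z\|=O(k)$ and $c-Tz=e+O(d)$.

For the support test, Lemma~\ref{lem:dual} gives $J=S$. As $A_S^T\theta^\star=s_S$, we have $\|z-s_S\|\le2\rho_0$. Therefore $\|z\|_1=O(k)$ and $c-A_Sz=\nu w+O(d)$. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The proof relies on Lemmas~\ref{lem:polar} and~\ref{lem:sum}, which are stated in Appendix~\ref{app:tech}. We may assume $r\sigma>1$ for \eqref{eq:lowfix} and $r\nu>1$ for \eqref{eq:lowad}, since the bounds are otherwise trivial.

Draw $i$ uniformly and independently. Let $\mathcal F$ be the event that $\mathcal E$ holds and variable $i$ is screened. Then $\Pr(\mathcal F)\ge p-O(n^{-9/8})$. Both $\log(r\sigma)$ and $\log(r\nu)$ are at most $\log m$, so it suffices to prove the bounds with $\Pr(\mathcal F)$ in place of $p$.

\textit{The polar pair.} On $\mathcal F$, let $\G\ni a_i$ and $\G'\ni-a_i$ be the first such regions of the list that pass, and let $Q$ be the pair of their positions. Set $F=\G\cap(-\G')\cap\ball$, and let $K$ be the closed convex hull of
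\[
F\cup(-F)\cup m^{-1}\ball .
\]
Outside $\mathcal F$, set $Q=0$ and $K=\emptyset$. Then $K$ is a function of $(M,Q)$, and $H(Q)\le\log(N^2+1)=o(m)$.

On $\mathcal F$, the set $K\subseteq\ball$ is a symmetric convex body that contains $a_i$, and $|\ip a{\theta^\star}|\le1$ for all $a\in K$. By Lemma~\ref{lem:dual}, there is a deterministic $\gamma=1+O(\kappa)$ such that, on $\mathcal F$,
\[
X\triangleq\tilde a_i/\gamma\in K,\qquad Y\triangleq\theta_0/\gamma\in K^\circ .
\]

\textit{Information about the atom.} The $g_j$ are independent, so $\sum_jI(g_j;M)\le I(g;M)\le B$. For both types of procedure, we obtain
\begin{equation}\label{eq:IX}
I(X;K\mid i)\le I(X;M\mid i)+H(Q)\le mR+o(m).
\end{equation}

\textit{Adaptive procedures.} Given $g$, the set $K$ is empty or is determined by two regions of the library. Hence $I(Y;K\mid g,s)\le\log(N^2+1)=o(m)$. Apply Lemma~\ref{lem:polar} with $U=i$, $U'=(g,s)$, $\alpha=r/\gamma$ and $\beta=\nu/\gamma$. With \eqref{eq:IX}, this gives \eqref{eq:lowad}.

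\textit{Fixed procedures.} Given $s$, the vector $\theta_0$ is Gaussian with covariance $\sigma^2I/m$. By Lemma~\ref{lem:sum},
\[
I(Y;K\mid s)\le I(\theta_0;M\mid s)+H(Q)\le\frac m2\log\frac{\sigma^2}{kr^24^{-R}+\nu^2}+o(m).
\]
Apply Lemma~\ref{lem:polar} with $U=i$, $U'=s$, $\alpha=r/\gamma$ and $\beta=\sigma/\gamma$. With \eqref{eq:IX}, this gives the first inequality in \eqref{eq:lowfix}. The second follows from $kr^24^{-R}+\nu^2\ge4^{-R}\sigma^2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Solving a quadratic equation in $r^24^{-R}$ shows that $R_{\rm fix}$ is the least $R\ge0$ such that
\begin{equation}\label{eq:root}
r^24^{-R}\,(kr^24^{-R}+\nu^2)\le1 .
\end{equation}

\subsection{Necessity}

The adaptive case follows at once from \eqref{eq:lowad}. In the fixed case we may assume $R<R_{\rm fix}$, so that \eqref{eq:root} is an equality at $R_{\rm fix}$. Let $\Phi(R)$ be the middle expression of \eqref{eq:lowfix} without its $o(1)$ term. Then $\Phi(0)=0$, $1\le\Phi'\le2$ and $\Phi(R_{\rm fix})=\log(r\sigma)$. Therefore
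\[
R_{\rm fix}-R\le\Phi(R_{\rm fix})-\Phi(R)\le(1-p)\Phi(R_{\rm fix})+o(1)\le2(1-p)R_{\rm fix}+o(1).
\]

\subsection{Sufficiency}

Rogers \cite{Rog} showed that, for $m\ge9$, a ball of radius $\varrho>1$ can be covered by $O(m^{5/2}\varrho^m)$ unit balls. Put $\omega=2^{-R_\star-\xi}$. There is thus a codebook of $2^{m(R_\star+\xi+o(1))}$ points that approximates every point of $(1+\eta)\ball$ within distance $\omega$. After projection, the codewords lie in this ball. Let $\psi$ map a vector to its nearest codeword.

Draw independent uniform orthogonal matrices $O_i$, and set
\[
v_i=O_i^T\psi(O_ig_i),\qquad e_i=g_i-v_i,\qquad b_i=\delta t_{l(i)}+rv_i .
\]
Since $O_ig_i$ is independent of $O_i$, each of $v_i$ and $e_i$ has a rotation-invariant law. The pairs $(v_i,e_i)$ are independent of each other and of $w$. A union bound shows that, with probability tending to one, every $v_i$ and every $e_i$ has cosine at most $\eta$ in absolute value with each seed, with $w$, and with $v_j$ and $e_j$ for all $j\ne i$. By averaging, we can fix matrices $O_i$ for which this still holds with probability tending to one. We make them part of the decoder.

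Assume this event and $\mathcal E$. Then $\|v_i\|\le2$, $\|e_i\|\le\omega$ and $a_i-b_i=re_i+O(\eta)$. If the cluster of $i$ is inactive, then $|\ip{b_i}{\theta^\star}|=O(\kappa)$. Take $\mu=C\eta$ and $\epsilon=r\omega+C\eta$, where $C$ is a large absolute constant. We apply \eqref{eq:test} with $c=\theta^\star$, $\tau=1$ and coefficients $z_j=s_j$.

\textit{Fixed procedure.} The word $M$ holds the indices of the $n$ codewords. The decoder lists the regions $\pm\G(b_i,\epsilon,V_i,\mu)$, where $V_i$ has columns $b_j$, $j\ne i$. These regions contain $\pm a_i$. We have
\[
\theta^\star-\sum_js_jb_j=r\sum_js_je_j+\nu w+O(\kappa).
\]
Let $i$ be in an inactive cluster. By \eqref{eq:pyth} and \eqref{eq:root}, the left-hand side of \eqref{eq:test} is at most
\[
(1+o(1))\,r\omega\sqrt{kr^2\omega^2+\nu^2}+O(\kappa)\le2^{-\xi}+o(1).
\]
Hence $p\ge1-k/L-o(1)$.

\textit{Adaptive procedure.} Let $\hat a_j$ be $a_j$ with its entries rounded to multiples of $1/m$, so that $\|\hat a_j-a_j\|\le\eta$. Let $J$ index the $k$ entries of largest magnitude of a solution of \eqref{eq:lasso}. On $\mathcal E$, we have $J=S$. We append $(\hat a_j)_{j\in J}$ to $M$. This takes $O(km\log m)=o(mn)$ bits, because $k^3\le m\le n$. The decoder lists the regions $\pm\G(b_i,\epsilon,(\hat a_j)_{j\in J},\mu)$. As $J$ varies, they form a library of at most $2n^{k+1}$ regions, and $k\log n=o(m)$ by \eqref{eq:H}.

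For $i$ in an inactive cluster, these regions contain $\pm a_i$. Since $\theta^\star-\sum_js_j\hat a_j=\nu w+O(\kappa)$, the left-hand side of \eqref{eq:test} is at most
\[
(1+o(1))\,r\omega\nu+O(\kappa)\le2^{-\xi}+o(1).
\]
Again $p\to1$. \hfill$\square$

\section{Technical Lemmas}\label{app:tech}

Entropies are in bits. We write $h_0=\frac m2\log(2\pi e/m)$ for the differential entropy of $\mathcal N(0,I/m)$. This law maximizes entropy under the constraint $\E\|X\|^2\le1$, so $\log\vol\ball\le h_0$.

The first lemma uses the Blaschke--Santal\'o inequality \cite{San}: if $K=-K$ is a convex body with polar $K^\circ=\{\theta:\ip a\theta\le1\ \forall a\in K\}$, then $\vol K\cdot\vol K^\circ\le(\vol\ball)^2$. See \cite{Fathi} for another entropic consequence of this inequality.

\begin{lemma}\label{lem:polar}
Let $\alpha,\beta>0$. Suppose that $X$ is Gaussian with covariance $\alpha^2I/m$ given $U$, and that $Y$ is Gaussian with covariance $\beta^2I/m$ given $U'$. Let $K$ be a random set with finitely many values, each of which is empty or a symmetric convex body. If $X\in K$ and $Y\in K^\circ$ whenever $K\ne\emptyset$, then
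\[
m\Pr(K\ne\emptyset)\log(\alpha\beta)\le I(X;K\mid U)+I(Y;K\mid U')+3\sqrt m .
\]
\end{lemma}

\textit{Proof}: Let $\chi$ be the indicator of $K\ne\emptyset$. Write $X=\E[X\mid U]+\alpha G$, with $G\sim\mathcal N(0,I/m)$. Given $U$ and a nonempty value of $K$, the entropy of $X$ is at most $\log\vol K$. Given $K=\emptyset$, we bound the conditional entropy by the cross-entropy with respect to the density of $\alpha G$. This gives
\[
h(X\mid U,K)\le\E[\chi\log\vol K]+\E\Big[(1-\chi)\Big(h_0+m\log\alpha+\frac{m\log e}2(\|G\|^2-1)\Big)\Big].
\]
Now $h(X\mid U)=h_0+m\log\alpha$ and $\E\big|\|G\|^2-1\big|\le\sqrt{2/m}$. Hence
\[
I(X;K\mid U)\ge\E\big[\chi\,(h_0+m\log\alpha-\log\vol K)\big]-\tfrac32\sqrt m .
\]
The same holds with $(Y,U',\beta,K^\circ)$. Adding the two bounds and using $\log\vol K+\log\vol K^\circ\le2h_0$ proves the claim. \hfill$\square$

\medskip
The second lemma uses the geometric Brascamp--Lieb inequality \cite{Bar}. Let $P_s$ be finitely many linear maps with $P_sP_s^T=I$, and let $c_s>0$ satisfy $\sum_sc_sP_s^TP_s=I$. Then $\int\prod_sf_s(P_sx)^{c_s}dx\le1$ for all probability densities $f_s$. Let $W$ be a random vector with finite entropy and second moment, and take for $f_s$ the density of $P_sW$. Nonnegativity of relative entropy then gives the form of \cite{CC}:
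\begin{equation}\label{eq:BL}
h(W)\le\sum_sc_s\,h(P_sW).
\end{equation}

\begin{lemma}\label{lem:sum}
If $M\in\{0,1\}^{mnR}$ is a function of $g$, then
\[
I(\theta_0;M\mid s)\le\frac m2\log\frac{kr^2+\nu^2}{kr^24^{-R}+\nu^2}.
\]
\end{lemma}

\textit{Proof}: Define $P_s:\mathbb R^{mn}\to\Rm$ by $P_sg=k^{-1/2}\sum_js_jg_j$, so that $P_sP_s^T=I$. Each index belongs to $S$ with probability $k/n$, and the signs are independent. Hence $\E[ss^T]=(k/n)I$, and the weights $c_s=n\Pr(s)$ satisfy $\sum_sc_sP_s^TP_s=I$. We apply \eqref{eq:BL} to the law of $g$ given each value of $M$, and average. Since $s$ is independent of $(g,M)$,
\[
h(P_sg\mid M,s)\ge\frac1n\,h(g\mid M)\ge h_0-mR .
\]
Given $(M,s)$, the vector $\theta_0$ is a constant plus the sum of the independent vectors $r\sqrt k\,P_sg$ and $\nu w$. The entropy power inequality \cite{CT} states that $2^{2h/m}$ is superadditive for independent summands. We apply it for each value of $(M,s)$, and average using the convexity of $x\mapsto\log(2^x+b)$ for $b\ge0$. This yields
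\[
h(\theta_0\mid M,s)\ge h_0+\frac m2\log(kr^24^{-R}+\nu^2).
\]
We conclude by subtracting this from $h(\theta_0\mid s)=h_0+\frac m2\log(kr^2+\nu^2)$. \hfill$\square$

\end{document}
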